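# KRIGING WITH A MISSPECIFIED COVARIANCE FUNCTION UNDER SEQUENTIAL SAMPLING: WHEN COMPATIBILITY IS NECESSARY

Claude

*Autonomous unpublished manuscript*

Kriging with an incorrect covariance function is asymptotically efficient if that function is compatible with the true one, that is, if the two Gaussian measures are equivalent. For designs fixed in advance, much weaker conditions suffice. We consider a mean zero Gaussian field on a compact region, sampled by sequential designs that eventually exhaust a dense set of sites. If finite linear combinations of point values can be observed, kriging is efficient under every such design if and only if the true covariance is compatible with a multiple of the assumed one. It is consistent under every such design if and only if either this holds or the field lies in the reproducing kernel Hilbert space of the assumed covariance. For stationary fields whose spectral densities have power-law expansions, the same criterion for efficiency holds with point observations alone when the integral over a cube is predicted. Under further conditions, in two or more dimensions, point observations can make the predictor of a point value diverge even though the ratio of the spectral densities tends to one.

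*Key words and phrases.* Kriging, sequential design, equivalence of Gaussian measures.

**1. Introduction.** A kriging predictor is computed from a covariance function that is seldom exactly right. Suppose $z(\cdot)$ is a mean zero Gaussian field on a bounded region with covariance function $K_0$, and that we use $K_1$ instead. From observations at $x_1,\ldots,x_N$ we then predict $z(x)$ by

$$k'C^{-1}(z(x_1),\ldots,z(x_N))', \tag{1}$$

where $k$ has elements $K_1(x,x_i)$ and $C$ has elements $K_1(x_i,x_j)$. In mining, environmental monitoring and computer experiments, later sites are often chosen after earlier values have been seen. If $K_1=K_0$, this causes no difficulty, since (1) is still the conditional mean. We ask how close $K_1$ must be to $K_0$ for (1) to remain nearly optimal.

For designs fixed in advance the question has a long history. Yakowitz and Szidarovszky (1985) studied consistency; see Vazquez and Bect (2010) for a correction and Tuo and Wang (2020) for rates. Stein (1988) called $K_0$ and $K_1$ *compatible* if the corresponding Gaussian measures are mutually absolutely continuous, and proved that compatibility implies asymptotic efficiency. He later showed that, for a broad class of stationary fields, it is enough for the ratio of the spectral densities to have a positive finite limit [Stein (1993)]. Kirchner and Bolin (2022) found the exact condition for uniform efficiency over nonrandom sequences of linear observations. It requires a certain operator to be compact, whereas compatibility up to scale requires it to be Hilbert–Schmidt. Compatibility has thus come to look much stronger than prediction requires.

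In this paper we show that it is exactly what is required once the design may depend on the data. Theorem 1 treats continuous, strictly positive definite covariance functions, with observations that are finite linear combinations of point values. There are three possibilities. If $K_0$ is compatible with a multiple of $K_1$, kriging is always efficient. If the field lies in the reproducing kernel Hilbert space of $K_1$, kriging is always consistent but need not be efficient. In every other case some sequential design makes the prediction error diverge along a subsequence. Work on sequential design commonly assumes either a correct Gaussian model [Bect, Bachoc and Ginsbourger (2019)] or a function in the reproducing kernel Hilbert space [Kanagawa and Hennig (2019)]. In our setting, and up to compatibility and scale, these are the only assumptions that give consistency whatever the design.

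The remaining theorems use only point observations, and concern stationary fields whose spectral densities have power-law expansions. Theorem 2 shows that compatibility up to scale is again necessary and sufficient for efficient prediction of the integral over a cube. When the smoothness is correctly specified, it also gives the order of the worst loss, apart from one borderline case. Theorem 3 gives conditions, in two or more dimensions, under which the predictor (1) diverges. They cover pairs of covariance functions for which every nonrandom dense design is efficient. Theorem 4 shows that, in certain linear models, estimating the covariance function cannot restore efficiency uniformly.

The mechanism is simple. The two models disagree slightly about each unobserved site. Under a fixed design these disagreements enter the predictor with random signs and largely cancel. A sequential design can select sites at which they have the same sign.

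The sufficiency of compatibility follows from Blackwell and Dubins (1962), whose relevance to kriging is discussed in Stein [(1999), Chapter 4]. The new results are the converses. Our designs use only values already observed, so the effect differs from preferential sampling [Diggle, Menezes and Su (2010)]. Section 2 contains the theorems and proofs, and Section 3 gives examples and limitations.

**2. Main results.** Let $R$ be an infinite compact subset of $\mathbb R^d$. For $i=0,1$, let $K_i$ be a continuous covariance function on $R$ and $P_i$ the corresponding mean zero Gaussian measure. Probability statements refer to $P_0$ unless we say otherwise. For finite signed measures $L$ and $M$, write $z(L)=\int z\,dL$, let $\langle L,M\rangle_i$ be the covariance of $z(L)$ and $z(M)$ under $P_i$, and let $\|L\|_i^2=\langle L,L\rangle_i$.

We wish to predict $z(T)$ for one fixed measure $T$, such as a point mass $\delta_x$ or Lebesgue measure. Fix a countable dense set $\mathcal X\subset R$ of available sites, and let $\mathcal L$ be the linear span of their point masses. We assume that $T$ and these point masses are linearly independent with respect to both inner products. By continuity, $T$ can be approximated from $\mathcal L$ in both norms at once. The *residual* of $L$ on a subspace is $L$ minus its $\langle\cdot,\cdot\rangle_1$-orthogonal projection on that subspace.

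A *design* is a linearly independent sequence $L_1,L_2,\ldots$ in $\mathcal L$ in which $L_N$ is a Borel function of $z(L_1),\ldots,z(L_{N-1})$. It is *complete* if it always spans $\mathcal L$. It is a *point design* if every $L_N$ is a point mass.

Let $\hat z_i(N)$ and $v_i(N)$ be the kriging predictor and variance computed from $K_i$ and the first $N$ observations, and let $e_i(N)=\hat z_i(N)-z(T)$. Let $\mathcal F_N$ be the $\sigma$-field of these observations. Conditioning on one observation at a time shows that, under $P_i$, the law of $z(T)$ given $\mathcal F_N$ is normal with mean $\hat z_i(N)$ and variance $v_i(N)$. The relative loss from using $K_1$ is therefore

$$\ell(N)=\frac{E_0(e_1(N)^2\mid\mathcal F_N)}{E_0(e_0(N)^2\mid\mathcal F_N)}-1=\frac{(\hat z_1(N)-\hat z_0(N))^2}{v_0(N)}. \tag{2}$$

For a nonrandom design, $\ell(N)$ is a constant times a $\chi_1^2$ variable, and its convergence to zero in probability is asymptotic efficiency in the sense of Stein (1988). For a complete design, both $v_i(N)$ tend to zero, and $e_0(N)\to0$ almost surely by martingale convergence.

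THEOREM 1. *Exactly one of the following cases occurs.*

(a) *$K_0$ is compatible with $cK_1$ for some $c>0$. Then $\ell(N)\to0$ and $v_0(N)/v_1(N)\to c$ almost surely, for every design with $v_0(N)\to0$ almost surely.*

(b) *The field has a version with paths in the reproducing kernel Hilbert space of $K_1$. Then $e_1(N)\to0$ almost surely for every complete design. However, $\ell(N_k)\to\infty$ almost surely for some complete design and some nonrandom $N_k\to\infty$.*

(c) *Neither condition holds. Then there are a complete design and nonrandom $N_k\to\infty$ such that $|e_1(N_k)|\to\infty$ almost surely.*

The classification does not depend on $T$. To express it in terms of operators, let $H$ be the completion of $\mathcal L$ under $\|\cdot\|_1$. If $\|L\|_0/\|L\|_1$ is bounded on $\mathcal L$, there is a bounded nonnegative operator $B$ on $H$ with $\langle L,M\rangle_0=\langle BL,M\rangle_1$, and $z(L)$ is defined under $P_0$ for all $L\in H$. We use two known facts. The condition in (a) holds if and only if $B$ exists, is invertible, and $B-cI$ is Hilbert–Schmidt [Ibragimov and Rozanov (1978), Chapter 3]. The condition in (b) holds if and only if $B$ exists and has finite trace [Lukić and Beder (2001)]. In particular, the two conditions exclude each other.

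PROOF OF THEOREM 1. In case (a), rescale $K_1$ so that $c=1$. Since $v_0(N)\to0$, the variable $z(T)$ equals a function of the whole sequence of observations, almost surely under $P_0$ and hence under $P_1$. Blackwell and Dubins (1962) show that, for two equivalent laws of a sequence, the total variation distance between the conditional laws given the first $N$ terms tends to zero almost surely. Applied to the two normal conditional laws of $z(T)$, this gives both limits.

In case (b), $|e_1(N)|$ is at most $v_1(N)^{1/2}$ times the reproducing kernel norm of the path, so it tends to zero. The remaining assertions rest on

LEMMA 1. *Suppose the observations so far span a nonrandom finite-dimensional space $V\subset\mathcal L$, and let $M>1$. In case* (c) *the design can be continued for a nonrandom number of steps, with finitely many possible choices in all, so that $P_0(|e_1|>M)>1-1/M$. In case* (b) *the same holds with $\ell$ in place of $|e_1|$.*

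PROOF. Let $F=V+\operatorname{span}(T)$, let $T^\circ$ be the residual of $T$ on $V$, and put $\tau=\|T^\circ\|_1>0$. Orthogonality refers to $K_1$ unless stated otherwise. Suppose $w\perp F$, $\|w\|_1=1$, and $W$ is a subspace orthogonal to $F$ and $w$. The residual of $T$ on $V+W+\operatorname{span}(T+\tau w)$ is then

$$\tfrac12(T^\circ-\tau w). \tag{3}$$

For now we allow observations in $\mathcal L+\operatorname{span}(T)$, and in $H$ when $B$ exists.

In case (b), $B$ is compact, so $\|w\|_0$ can be made arbitrarily small. Observe $T+\tau w$. Then $v_0\le\tau^2\|w\|_0^2$, while by (3) $E_0e_1^2$ approaches $\|T^\circ\|_0^2/4>0$. Thus $\ell$ is an arbitrarily large multiple of a $\chi^2_1$ variable.

In case (c), by (3), it suffices to make $|z(w)|$ arbitrarily large with probability arbitrarily close to one. There are three subcases.

*First, suppose $B$ does not exist.* Take $L$ with $\|L\|_1=1$ and $\|L\|_0$ large. Its projection on the finite-dimensional space $F$ has bounded $K_0$-norm. Its normalized residual on $F$ is therefore a nonrandom $w$ with $\|w\|_0$ as large as we please.

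*Second, suppose $B$ exists, has infinite trace, and $B-cI$ is not Hilbert–Schmidt for any $c>0$.* Let $E\subset F^\perp$ have dimension $2m$. Choose an orthonormal basis $p_1,\ldots,p_{2m}$ of $E$ that is also $K_0$-orthogonal, with $s_j=\|p_j\|_0$ nonincreasing. For $j\le m$ and $j'=2m+1-j$, put

$$u_j=\frac{p_j+p_{j'}}{\sqrt2},\qquad w_j=\frac{p_j-p_{j'}}{\sqrt2},\qquad \sigma_j=\frac{\langle u_j,w_j\rangle_0}{\|u_j\|_0}\ge\frac{s_j-s_{j'}}{\sqrt2},$$

discarding pairs with $s_j=s_{j'}$. Let $\sigma^2=\sum\sigma_j^2$. Observe all the $u_j$, and then $T+\tau w$, where

$$w=\sigma^{-1}\sum_j\sigma_j\operatorname{sign}(z(u_j))\,w_j.$$

The pairs $(z(u_j),z(w_j))$ are independent. Hence $z(w)$ has mean $(2/\pi)^{1/2}\sigma$ and variance at most $\|B\|$.

It remains to show that $\sigma$ is unbounded as $E$ varies. With $\Pi_E$ the projection on $E$,

$$\|(\Pi_EB\Pi_E)^{1/2}-s_m\Pi_E\|_{\rm HS}^2=\sum_{j=1}^{2m}(s_j-s_m)^2\le2\sigma^2.$$

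Suppose $\sigma$ is bounded. Let $E$ increase to a dense subspace of $F^\perp$, along a sequence for which $s_m\to s$. Square roots preserve strong convergence of uniformly bounded nonnegative operators. By Fatou's lemma, $(\Pi B\Pi)^{1/2}-s\Pi$ is Hilbert–Schmidt, where $\Pi$ projects on $F^\perp$. Since $I-\Pi$ has finite rank, $B$ has finite trace if $s=0$, and $B-s^2I$ is Hilbert–Schmidt if $s>0$. Both were excluded.

*Third, suppose $B-cI$ is Hilbert–Schmidt with $c>0$, but $B$ is not invertible.* Then $Bq=0$ for some $q\ne0$, so $z(q)=0$ almost surely. Since $\|\cdot\|_0$ is a norm on $F$, we have $q\notin F$. Redefine $T^\circ$ and $\tau$ using $V+\operatorname{span}(q)$ in place of $V$; still $\tau>0$. Choose orthonormal eigenvectors $w_1,\ldots,w_m$ of the compression of $B$ to $(F+\operatorname{span}(q))^\perp$, with eigenvalues at least $c/2$. The $z(w_j)$ are independent.

Observe $q+\varepsilon w_1,\ q+\varepsilon^2w_2,\ldots$ in turn. The $j$th observation reveals $z(w_j)$. Stop at the first index $J$ at which $|z(w_J)|$ exceeds a given large level, or at $J=m$ if there is none. The level is exceeded with probability tending to one as $m\to\infty$. Then observe $w_{J+1},\ldots,w_m$ and $T+\tau w_J$.

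The first $J$ observations have the same span as $q+\varepsilon^Jw_J$ and the $w_j-\varepsilon^{J-j}w_J$, $j<J$. As $\varepsilon\to0$, this span converges to that of $q,w_1,\ldots,w_{J-1}$. The residual of $T$ therefore converges to (3) with $w=w_J$, as required.

Finally, in each construction replace the finitely many possible observations by approximations from $\mathcal L$. The $K_1$ Gram matrices are nonsingular, so each possible residual converges in both norms. Every decision compares a nondegenerate normal variable with constants. The prediction errors thus converge in probability, and in case (b) the two variance bounds persist. □

Apply the lemma with $M=2^k$ for $k=1,2,\ldots$. After each application, observe further point values until the span is that of the first $m_k$ sites of $\mathcal X$. Here $m_k\to\infty$ is nonrandom and large enough to cover every choice that could have been made. The resulting design is complete, and the Borel–Cantelli lemma finishes the proof. □

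The pairing of extreme eigenvalues above goes back to Bloomfield and Watson (1975). Aligning signs is a familiar source of overfitting in adaptive data analysis [Dwork et al. (2015)]. The third subcase is a form of sampling to a foregone conclusion [Anscombe (1954)].

Like the necessity theorem of Kirchner and Bolin (2022), Theorem 1 makes free use of linear observations. Point designs need a different argument. From now on, let $R=[0,1]^d$ and $K_i(x,y)=\int e^{\mathrm i\omega'(x-y)}f_i(\omega)\,d\omega$, where

$$f_i(\omega)\asymp(1+|\omega|)^{-\alpha_i},\qquad f_i(\omega)/\phi_i(\omega)\to1\quad\text{as }|\omega|\to\infty. \tag{4}$$

Here $\alpha_i>d$, and $\phi_i$ is positive, continuous and homogeneous of degree $-\alpha_i$ on $\mathbb R^d\setminus\{0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote inequalities up to positive constant factors.

If $\phi_0$ is not a multiple of $\phi_1$, put $c=0$, $\gamma=0$ and $\psi=\phi_0$. Otherwise define $c$ by $\phi_0=c\phi_1$. In either case let $G=f_0-cf_1$. When $c>0$, we assume that either $G(\omega)=O(|\omega|^{-\alpha_0-\gamma})$ for some $\gamma>d/2$, or

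$$G(\omega)=\psi(\omega)+o(|\omega|^{-\alpha_0-\gamma}),\qquad 0<\gamma\le d/2, \tag{5}$$

with $\psi$ continuous, not identically zero and homogeneous of degree $-\alpha_0-\gamma$. We then call the pair *regular with index* $\gamma$. Two densities satisfying (4) form a regular pair whenever both have asymptotic expansions in continuous homogeneous functions. This includes all finite sums of Matérn densities with geometric anisotropies.

THEOREM 2. *Let the pair be regular with index $\gamma$, and let $z(T)=\int_Rz(x)\,dx$.*

(a) *If $\gamma\le d/2$, there is a complete point design on the dyadic points of $R$, with stopping times $N_k$ and constants $n_k\to\infty$, such that $n_k\le N_k\le2n_k$ and $n_k^{1-2\gamma/d}/\ell(N_k)$ is bounded in probability.*

(b) *If $\gamma<d/2$ and $\alpha_0=\alpha_1$, then, uniformly over all designs,*

$$E_0\max_{N\le n}\ell(N)\lesssim n^{1-2\gamma/d}.$$

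(c) *The following are equivalent: $\ell(N)\to0$ almost surely for every complete point design on every $\mathcal X$; $K_0$ is compatible with a multiple of $K_1$; $\gamma>d/2$.*

PROOF OF THEOREM 2. We begin with the upper bound. Let $\alpha_0=\alpha_1=\alpha$, so that the two norms are equivalent. Write $\hat L(\omega)=\int e^{\mathrm i\omega'x}L(dx)$, and define an operator $\Delta$ on $H$ by

$$\langle\Delta L,M\rangle_0=\langle L,M\rangle_0-c\langle L,M\rangle_1.$$

By the Cauchy–Schwarz inequality, $\|\Delta L\|_0^2\le\int|\hat L|^2G^2/f_0$. Testing $L$ against $e^{\mathrm i\omega'x}$ times a smooth cutoff equal to one on $R$ gives $|\hat L(\omega)|^2\lesssim(1+|\omega|)^\alpha\|L\|_0^2$. For $K_0$-orthonormal $U_1,\ldots,U_n$, Bessel's inequality then gives $\sum|\hat U_m(\omega)|^2\lesssim(1+|\omega|)^\alpha$. Splitting the integral at $|\omega|=t\ge1$, we obtain

$$\sum_{m=1}^n\|\Delta U_m\|_0^2\lesssim\int_{|\omega|\le t}(1+|\omega|)^{-2\gamma}\,d\omega+nt^{-2\gamma}. \tag{6}$$

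If $\gamma>d/2$, let $t\to\infty$. Then $\Delta$ is Hilbert–Schmidt and $K_0$ is compatible with $cK_1$, as in Skorokhod and Yadrenko (1973). Thus (c) will follow from (a) and Theorem 1.

If $\gamma<d/2$, taking $t=n^{1/d}$ bounds (6) by a multiple of $n^{1-2\gamma/d}$. Let the $U_m$ be the observations, orthonormalized in order under $K_0$. Then $U_m$ is $\mathcal F_{m-1}$-measurable, and $z(U_m)$ is standard normal given $\mathcal F_{m-1}$. If $r$ is the residual of $T$ after $N$ observations, then $\langle r,U_m\rangle_1=0$ for $m\le N$, so

$$\hat z_0(N)-\hat z_1(N)=E_0(z(r)\mid\mathcal F_N)=\Big\langle r,\sum_{m\le N}z(U_m)\Delta U_m\Big\rangle_0.$$

Norm equivalence gives $\|r\|_0^2\lesssim v_0(N)$. The sum is a martingale, so Doob's inequality and (6) prove (b).

For (a) we need three lemmas and some standard estimates. For a function $g$ on $\mathbb R^k$, let $|g|_a^2=\int|\hat g(\omega)|^2(1+|\omega|)^a\,d\omega$, the squared Sobolev norm of order $a/2$. By (4) and duality, the $K_i$-distance from $L$ to the span of the point masses on a set $S$ is comparable to

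$$\sup\Big\{\int g\,dL:\ |g|_{\alpha_i}\le1,\ g=0\text{ on }S\Big\}. \tag{7}$$

Also, the function $u(x)=\langle L,\delta_x\rangle_i$ satisfies $|u|_{\alpha_i}\asymp\|L\|_i$.

Throughout, $h$ is a small negative power of two. Divide a fixed cube $\Sigma\subset\mathbb R^k$, with dyadic vertices and edges parallel to the axes, into cells $Q$ of side $h$. For $a>k$,

$$\sum_Q\sup_Qg^2\lesssim h^{-k}\int_\Sigma g^2+h^{a-k}|g|_a^2. \tag{8}$$

The first term can be omitted if $g$ vanishes at all vertices of the cells. These statements are the Sobolev embedding and the Bramble–Hilbert lemma [Dupont and Scott (1980)], applied on blocks of a fixed number of cells, rescaled and summed.

Finally, let $\chi\ge0$ be smooth and supported in the ball of radius $1/2$ in $\mathbb R^d$, with $\chi(0)=1$. If the points $y_j$ are at least $\rho h$ apart, with $\rho$ fixed, then

$$\Big|\sum_jt_j\,\chi\Big(\frac{\cdot-y_j}{\rho h}\Big)\Big|_a^2\lesssim h^{d-a}\sum_jt_j^2. \tag{9}$$

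This holds because the supports do not overlap and $(1+|\omega|)^a\lesssim h^{-a}(1+|h\omega|^{2m})$ for an integer $m\ge a/2$.

The first lemma uses random selection, in the spirit of Bourgain and Tzafriri (1987). A subscript $A$ denotes a subvector or principal submatrix.

LEMMA 2. *Let $\Gamma$ be a symmetric $n\times n$ matrix with $I\le\Gamma\le\Lambda I$. Let $a$ and $b$ be vectors whose entries all have absolute value at least one. Then $|a_A'\Gamma_A^{-1}b_A|\ge\kappa n$ for some set $A$, where $\kappa>0$ depends only on $\Lambda$.*

PROOF. Classify $j$ by the sign of $a_jb_j$ and by the integers $k,l\ge0$ with $2^k\le|a_j|<2^{k+1}$ and $2^l\le|b_j|<2^{l+1}$. Some class has $m\ge2^{-k-l}n/8$ members. Restrict to it, and divide $a$ by $2^k$ and $b$ by $\pm2^l$. It is now enough to obtain a lower bound proportional to $m$, assuming $a_jb_j>0$ and $1\le|a_j|,|b_j|\le2$.

Write $\Gamma=D+O$, with $D$ its diagonal, and let $\tilde b=D^{-1}b$. Then $\|O\|\le\Lambda$ and

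$$a_A'\Gamma_A^{-1}b_A=a_A'\tilde b_A-a_A'\Gamma_A^{-1}O_A\tilde b_A.$$

Include each index in $A$ independently with probability $p$. The first term has mean at least $pm/\Lambda$. Also $E|a_A|^2\le4pm$ and, since $O$ has zero diagonal,

$$E|O_A\tilde b_A|^2\le p^3|O\tilde b|^2+p^2\sum_{i,j}O_{ij}^2\tilde b_j^2\le8p^2\Lambda^2m.$$

The second term thus has mean absolute value at most $6p^{3/2}\Lambda m$. For $p=(12\Lambda^2)^{-2}$, the difference has mean at least $pm/(2\Lambda)$. □

Now suppose a nonrandom finite set $S$ has been observed, and let $y_1,\ldots,y_n$ be nonrandom candidate sites. Let $r$ and $r_j$ be the residuals of $T$ and $\delta_{y_j}$ on the point masses of $S$. Put

$$\Gamma_{ij}=\langle r_i,r_j\rangle_1,\qquad a_j=\langle r,r_j\rangle_1,\qquad b_j=E_0(z(r_j)\mid z(x),\,x\in S).$$

Thus $b_j$ is the difference between the two models' predictions of $z(y_j)$.

LEMMA 3. *Suppose $\sigma^2I\le\Gamma\le\Lambda\sigma^2I$, $|a_j|\ge a_*$ and $E_0b_j^2\ge b_*^2$ for all $j$. Then a subset of the candidates can be chosen from the data on $S$ so that, after it is observed,*

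$$P_0\Big(|\hat z_1-\hat z_0|<\frac{\kappa\varepsilon^2na_*b_*}{4\sigma^2}\Big)\le3\varepsilon\qquad\text{for all }0<\varepsilon\le\tfrac12.$$

PROOF. If the subset $A$ is added, the residual of $T$ becomes $r-a_A'\Gamma_A^{-1}r_A$. Given the data on $S$, the difference $\hat z_0-\hat z_1$ is therefore normal with mean $m_A=m_\varnothing-a_A'\Gamma_A^{-1}b_A$. Choose $A$ to maximize $|m_A|$.

Each event $|b_j|<\varepsilon b_*$ has probability at most $\varepsilon$. By Markov's inequality, with probability at least $1-2\varepsilon$, at least half of the indices have $|b_j|\ge\varepsilon b_*$. Applying Lemma 2 to these indices and comparing $m_A$ with $m_\varnothing$ gives

$$\max_A|m_A|\ge\kappa\varepsilon na_*b_*/(4\sigma^2).$$

A normal variable with mean $m\neq0$ lies in $[-\varepsilon|m|,\varepsilon|m|]$ with probability at most $\varepsilon$, whatever its variance. □

The next lemma supplies $b_*$. It is stated for a lattice of dimension $k=d$, used here, or $k=d-1$, used in Theorem 3. We regard $\mathbb R^k$ as the span of the first $k$ coordinates of $\mathbb R^d$.

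LEMMA 4. *Let $\gamma\le d/2$. If $k=d-1$, assume that $\alpha_0+\gamma\ne\alpha_1$ and that $\psi$ does not change sign. Along a sequence $h\to0$, let $S_h$ be finite sets and $y_h\notin S_h$ points such that:*

(i) *the points of $S_h\cup\{y_h\}$ are at least $\rho h$ apart, and $y_h/h\to y\in\mathbb R^k\setminus\mathbb Z^k$;*

(ii) *each point of $\mathbb Z^k$ eventually belongs to $S_h/h$, and the points of $S_h/h$ outside $\mathbb Z^k$ are bounded in number and tend to infinity;*

(iii) *the residual $r_h$ of $\delta_{y_h}$ on $S_h$ satisfies $\|r_h\|_1^2\lesssim h^{\alpha_1-d}$.*

*Then $b_h=E_0(z(r_h)\mid z(x),\,x\in S_h)$ satisfies $E_0b_h^2\gtrsim h^{2\gamma+\alpha_0-d}$ for small $h$.*

PROOF. Suppose instead that $E_0b_h^2=o(h^{2\gamma+\alpha_0-d})$ along a subsequence. Test $r_h$ against the function in (9), with the $t_j$ equal to its own coefficients. By (iii), these coefficients have bounded sum of squares. Let $\lambda_{h,j}$ be the kriging weight at $hj$ for $j\in\mathbb Z^k$, taken as zero if $hj\notin S_h$. Along a further subsequence, $\sum_j\lambda_{h,j}e^{\mathrm i\xi'j}$ has a weak limit $\lambda(\xi)$ in $L^2([-\pi,\pi]^k)$.

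Write $\xi=(\omega_1,\ldots,\omega_k)$ and $\beta=\alpha_0+\gamma$. Let $p(\xi)=\{\sum_{l\le k}(1-\cos\xi_l)\}^m$, with $2m>\max(\alpha_1,\beta)$. For fixed $j\in\mathbb Z^k$, define a measure $w_h$ by $\hat w_h(\omega/h)=e^{\mathrm i\xi'j}p(\xi)$. It is eventually supported on $S_h$, and $\|w_h\|_0^2\lesssim h^{\alpha_0-d}$. Hence

$$\langle r_h,w_h\rangle_1=0,\qquad\langle r_h,w_h\rangle_0=E_0(b_hz(w_h))=o(h^{\beta-d}).$$

After a change of variables, this gives

$$\int\hat r_h(\omega/h)\,e^{-\mathrm i\xi'j}p(\xi)\,g_h(\omega)\,d\omega\to0 \tag{10}$$

for both $g_h(\omega)=h^{-\alpha_1}f_1(\omega/h)$ and $g_h(\omega)=h^{-\beta}G(\omega/h)$. These functions converge to $\phi_1$ and $\psi$. They are dominated by multiples of $|\omega|^{-\alpha_1}$ and $|\omega|^{-\beta}$, so $pg_h$ converges in $L^1$. By the Riemann–Lebesgue lemma, the points of $S_h$ off the lattice contribute nothing to the limit in (10).

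If $k=d$, put $\phi^*=\phi_1$ and $\psi^*=\psi$. If $k=d-1$, let $\phi^*$ and $\psi^*$ be the integrals of $\phi_1$ and $\psi$ over $\omega_d$. Define

$$\Phi_y(\xi)=\sum_{l\in\mathbb Z^k}\phi^*(\xi+2\pi l)e^{2\pi\mathrm il'y},$$

and define $\Psi_y$ in the same way from $\psi^*$. The corresponding periodizations of $pg_h$ converge boundedly on $[-\pi,\pi]^k$, so we may pass to the weak limit in (10). Since $j$ is arbitrary,

$$e^{\mathrm i\xi'y}\Phi_y=\lambda\Phi_0,\qquad e^{\mathrm i\xi'y}\Psi_y=\lambda\Psi_0$$

almost everywhere. Eliminating $\lambda$ and using continuity, we find that for small $\xi\ne0$,

$$\Psi_0(\Phi_0-\Phi_y)=\Phi_0(\Psi_0-\Psi_y). \tag{11}$$

Let $\xi\to0$. The terms with $l=0$ cancel in $\Phi_0-\Phi_y$ and $\Psi_0-\Psi_y$, so these have finite limits $A_\phi$ and $A_\psi$. Moreover,

$$\operatorname{Re}A_\phi=\sum_{l\ne0}\phi^*(2\pi l)(1-\cos2\pi l'y)>0.$$

Since $\Phi_0=\phi^*+O(1)$, $\Psi_0=\psi^*+O(1)$ and $\phi^*\to\infty$, (11) implies $\psi^*(\xi)/\phi^*(\xi)\to A_\psi/A_\phi$.

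This ratio is homogeneous of degree $\alpha_1-\beta$. If $\beta>\alpha_1$, a finite limit forces $\psi^*\equiv0$, which is excluded. If $\beta=\alpha_1$, then $k=d$ and $\psi$ is a multiple of $\phi_1$, which is also excluded. If $\beta<\alpha_1$, the limit is zero. But then $\psi=\phi_0>0$, so $\operatorname{Re}A_\psi>0$, again a contradiction. □

We can now prove (a). Let $S=h\mathbb Z^d\cap R$, let $r$ be the residual of $T$, and put $u(x)=\langle r,\delta_x\rangle_1$. Then $u$ vanishes on $S$ and $\int_Ru=\|r\|_1^2$. From (7) and (8), the kriging variances given $S$ satisfy

$$v_i\lesssim h^{\alpha_i},\qquad i=0,1. \tag{12}$$

From (7) and (9), with one bump inside each cell, $\|r\|_1^2\gtrsim h^{\alpha_1}$. Applying (8) to $u$, we therefore have

$$\int_Ru\gtrsim h^{\alpha_1},\qquad\int_Ru^2\lesssim h^{\alpha_1}\|r\|_1^2\lesssim h^{2\alpha_1}.$$

By the Cauchy–Schwarz inequality, $u$ exceeds a fixed multiple of $h^{\alpha_1}$ on an open set whose measure is bounded away from zero. For a small fixed $\rho$, this remains so after removing the points within $\rho h$ of $S$ or within $\rho$ of the boundary of $R$. Averaging over translates gives a $y$ such that $n\gtrsim h^{-d}$ points of $h(y+\mathbb Z^d)$ lie in the remaining open set. We may take $y$ dyadic. These points are the candidates $y_j$.

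Now $a_j=u(y_j)\gtrsim h^{\alpha_1}$. By (7), (8) and (9), all eigenvalues of $\Gamma$ are comparable to $h^{\alpha_1-d}$. Lemma 4 gives $E_0b_j^2\gtrsim h^{2\gamma+\alpha_0-d}$ uniformly in $j$. Indeed, any sequence of exceptions could be translated by lattice points to the cell at the origin, and would have a subsequence satisfying (i)–(iii). Thus Lemma 3 applies with

$$na_*b_*/\sigma^2\gtrsim b_*\asymp h^{\gamma+(\alpha_0-d)/2}. \tag{13}$$

By (2), (12) and (13), $h^{2\gamma-d}/\ell$ is bounded in probability once the selected candidates have been observed.

Choose $h_k\to0$ so that each lattice contains the preceding lattice and all its candidates. At stage $k$, first observe the rest of the $k$th lattice, which has $n_k\asymp h_k^{-d}$ points in all. Then observe the selected candidates, and let $N_k$ be the sample size reached. This proves (a). □

For a point predictand, the same lemmas can produce an unbounded error. We place the candidates just off a densely sampled piece of hyperplane. The kriging predictor uses them to estimate the normal derivative of the field, and so gives them very large weights.

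THEOREM 3. *Let $d\ge2$, and let the pair be regular with index $\gamma\le d/2$. Assume that $\alpha_1>3$, that $\alpha_0+\gamma\ne\alpha_1$, that $\psi$ does not change sign, and that*

$$2\gamma+\alpha_0-\alpha_1<d-1. \tag{14}$$

*Let $T=\delta_x$, where $x$ is any interior point of $R$. Then there are a complete point design, on a dense set not containing $x$, and stopping times $N_k\to\infty$ such that $|e_1(N_k)|\to\infty$ almost surely.*

The condition $\alpha_1>3$ is automatic when $d\ge3$.

PROOF OF THEOREM 3. Write $\alpha=\alpha_1$. Since $\alpha>3$, the trace theorem gives, uniformly in the last coordinate $t$,

$$|g(\cdot,t)|_{\alpha-1}\lesssim|g|_\alpha,\qquad\|\partial_dg(\cdot,t)\|_{L^2}\lesssim|g|_\alpha. \tag{15}$$

A *plate* is a closed $(d-1)$-dimensional cube with dyadic vertices and edges parallel to the first $d-1$ axes. Let $S_0$ be a finite set of dyadic points of $\mathbb R^d$ and $\Sigma$ a plate disjoint from it. We work in the dual of the Sobolev space, with inner product $\langle\cdot,\cdot\rangle_1$. By (15), it contains the functional $\nu(g)=\int_\Sigma\partial_dg$. Let $\Pi$ be the projection on the orthogonal complement of the point masses on $S_0\cup\Sigma$. Call $\Sigma$ *useful* for $(x,S_0)$ if

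$$g_\nu(x)=\langle\Pi\delta_x,\nu\rangle_1\ne0.$$

We first arrange that useful plates always exist. There is a smooth compactly supported function that vanishes on $S_0\cup\Sigma$ and has normal derivative one on $\Sigma$. Hence $\nu(g_\nu)=\|\Pi\nu\|_1^2>0$, and the continuous function $g_\nu$ cannot vanish throughout a neighborhood of $\Sigma$. For each $S_0$ and $m$, the points that have a useful plate in the open ball of radius $1/m$ about them therefore form a dense open set.

By Baire's theorem, some $x^*$ has this property for all $S_0$ and $m$. It is not dyadic, since $g_\nu$ vanishes on $S_0$. By stationarity we may shift the origin so that $x=x^*$. Let $\mathcal X$ be the dyadic points of $R$ in these coordinates.

Suppose a nonrandom set $S_0\subset\mathcal X$ has been observed. Choose a useful plate $\Sigma\subset R$, and measure the last coordinate from it. Let $S$ consist of $S_0$ and the vertices of the cells of side $h$ in $\Sigma$. Let $r$ be the residual of $\delta_x$ on $S$ and $u_h(y)=\langle r,\delta_y\rangle_1$. As $h\to0$, $r$ converges to $\Pi\delta_x$. Thus $u_h$ converges in $|\cdot|_\alpha$ to a function $u$ with $\int_\Sigma\partial_du\ne0$. Constants below may depend on $S_0$ and $\Sigma$, but not on $h$.

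Let $(\zeta_j,0)$ be the centers of the cells, and choose a dyadic $t\asymp h^{(\alpha-1)/2}$. Note that $t/h\to0$. Applying (8) in dimension $d-1$ to $g(\cdot,t)-g(\cdot,0)$, and using (15), we get

$$\sum_j\{g(\zeta_j,t)-g(\zeta_j,0)\}^2\lesssim(h^{1-d}t^2+h^{\alpha-d})|g|_\alpha^2\asymp h^{\alpha-d}|g|_\alpha^2. \tag{16}$$

Let $J_hg$ be the step function equal to $\{g(\zeta_j,t)-g(\zeta_j,0)\}/t$ on the $j$th cell. By (16), the operators $J_h$ into $L^2(\Sigma)$ are uniformly bounded. They converge to $\partial_d$ on smooth functions, and hence on the whole Sobolev space. Therefore $J_hu_h\to\partial_du\ne0$ in $L^2(\Sigma)$.

It follows that $|u_h(\zeta_j,t)-u_h(\zeta_j,0)|\gtrsim t$ for $n\gtrsim h^{1-d}$ cells, all bounded away from the edge of $\Sigma$. For each of these, let the candidate $y_j$ be whichever of $(\zeta_j,t)$ and $(\zeta_j,0)$ gives the larger value of $|u_h|$. Then $|a_j|\gtrsim t$.

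The eigenvalues of $\Gamma$ are again comparable to $h^{\alpha-d}$. The lower bound follows from (7) and (9). For the upper bound, let $g$ vanish on $S$. By (8) and (15), $\sum_jg(\zeta_j,0)^2\lesssim h^{\alpha-d}|g|_\alpha^2$. By (16) the same bound holds for $\sum_jg(y_j)^2$, and (7) applies.

Lemma 4, with $k=d-1$ and $y=(\frac12,\ldots,\frac12,0)$, gives $b_*\asymp h^{\gamma+(\alpha_0-d)/2}$ as before. Thus

$$\frac{na_*b_*}{\sigma^2}\gtrsim h^{1-d}\,h^{(\alpha-1)/2}\,h^{\gamma+(\alpha_0-d)/2}\,h^{d-\alpha}=h^{(2\gamma+\alpha_0-\alpha-d+1)/2},$$

which tends to infinity by (14).

At stage $k$, Lemma 3 now lets us choose $h$ so that $|\hat z_1-\hat z_0|>k$ with probability at least $1-2^{-k}$ after the selected candidates are observed. Call this sample size $N_k$. Then observe the unused candidates, and the $k$th point of $\mathcal X$ if it is new, so that the next $S_0$ is nonrandom. The design is complete, so $e_0(N)\to0$ almost surely. The Borel–Cantelli lemma completes the proof. □

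One might hope to avoid these losses by estimating the covariance function. Consider the linear model of nonnegative combinations of $K_0$ and $K_1$. For small $\theta\ge0$ it contains

$$K^\theta=K_1+\theta(K_0-cK_1).$$

Write $P^\theta$, $\hat z^\theta(N)$ and $v^\theta(N)$ for the corresponding measure, kriging predictor and variance.

THEOREM 4. *Let the pair be regular with $\alpha_0=\alpha_1$ and $\gamma<d/2$, and let $z(T)=\int_Rz(x)\,dx$. There are a complete point design, stopping times $N_k\to\infty$, numbers $\theta_k\to0$ and an $\varepsilon>0$ such that, for every $k$ and every predictor $\tilde z$ based on the first $N_k$ observations,*

$$\max_{\theta\in\{0,\theta_k\}}P^\theta\Big(\frac{(\tilde z-\hat z^\theta(N_k))^2}{v^\theta(N_k)}\ge\varepsilon\Big)\ge\frac13.$$

PROOF. Write $\alpha=\alpha_1$. Use the lattices and candidates of Theorem 2(a). At the stage with spacing $h$, put $\theta=sh^{d/2-\gamma}$, where $s$ is a small constant. Select among the candidates by Lemma 3, with $K^\theta$ as the true covariance function. Its norm is equivalent to $\|\cdot\|_0$ and $\|\cdot\|_1$, uniformly in $h$.

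The lattice and candidates together have $O(h^{-d})$ points. On these points, the covariance matrix under $K^\theta$, standardized by that under $K_1$, differs from the identity by $O(s)$ in Hilbert–Schmidt norm. This follows from (6) and norm equivalence. The Kullback–Leibler divergence is thus $O(s^2)$. For small $s$, the laws of the data under $P^\theta$ and $P^0$ are within $1/6$ in total variation.

For $w$ supported on the lattice, the $K^\theta$-covariance of $z(r_j)$ and $z(w)$ is $\theta\langle r_j,w\rangle_0$. Hence the standard deviation of $b_j$ under $K^\theta$ is comparable to $\theta$ times its value under $K_0$. In (13) we may therefore take $b_*\asymp sh^{\alpha/2}$. By Lemma 3, there is a fixed $\eta>0$ with

$$P^\theta\big(|\hat z^\theta-\hat z^0|\ge2\eta h^{\alpha/2}\big)\ge5/6.$$

On this event, $\tilde z$ is at least $\eta h^{\alpha/2}$ from one of the two predictors. Consequently,

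$$P^\theta(|\tilde z-\hat z^\theta|\ge\eta h^{\alpha/2})+P^0(|\tilde z-\hat z^0|\ge\eta h^{\alpha/2})\ge2/3.$$

Both kriging variances are $O(h^\alpha)$ by (12) and norm equivalence, and the theorem follows. □

**3. Discussion.** As an example, take $d=3$ and

$$f_1(\omega)=(1+|\omega|^2)^{-2},\qquad f_0(\omega)=f_1(\omega)+(1+|\omega|^2)^{-9/4}.$$

The assumed covariance function is exponential, and the true field contains an additional, smoother component. Since $f_0/f_1\to1$, kriging is asymptotically efficient for every nonrandom dense design. Here $\gamma=1/2$. By Theorem 2, the worst relative loss for the integral under sequential point sampling is of order $N^{2/3}$. By Theorem 3, the predictor of a point value can diverge.

Next let $f_i$ be proportional to $(\rho_i^2+|\omega|^2)^{-\nu_i-d/2}$. If $\nu_0=\nu_1$ and $\rho_0^2\ne\rho_1^2$, then $\gamma=2$. An incorrect range is therefore harmless for the integral under all complete point designs exactly when $d\le3$. This matches the known conditions for compatibility [Zhang (2004), Anderes (2010), Bolin and Kirchner (2023)], whereas for nonrandom designs the range is harmless in every dimension.

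If $\nu_0>\nu_1$, kriging is mean square consistent for all nonrandom dense designs, since $f_0\lesssim f_1$. For $d\ge3$, Theorem 3 shows that assuming too rough a field no longer guarantees consistency under sequential sampling when $\nu_0<\nu_1+(d-1)/2$.

Stein (1988) suggested that an estimated covariance function should be nearly compatible with the true one, and Putter and Young (2001) studied this idea through contiguity. Theorem 4 limits what can be expected under sequential sampling. Two covariance functions that the data cannot reliably distinguish may give predictions that differ by a fixed fraction of a standard error. The theorem rules out locally uniform efficiency; it does not rule out efficiency at an individual parameter value.

We have assumed a Gaussian field, a known mean and exact observations. The unfavorable designs are built from both covariance functions, so they show which guarantees are possible and do not describe any particular sampling rule in use. In Theorems 2–4 the sample sizes $N_k$ depend on the data. For point designs, necessity of compatibility has been proved only for regular pairs and the integral. With point observations and a point predictand the exact condition remains open, and we do not claim that (14) is sharp.

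**4. Conclusions.** For mean zero Gaussian fields and complete sequential designs of linear observations, kriging with an incorrect covariance function is always efficient exactly when that function is compatible with the true one up to scale. It is always consistent in just one further case, when the field belongs to the assumed reproducing kernel Hilbert space. For regular stationary pairs, the criterion for efficiency is unchanged when only point values are observed and the integral over a cube is predicted. The weaker conditions known for fixed designs therefore cannot be relied on once the data guide the sampling.
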